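# Exact transition conditions for guaranteed performance in Markov models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov models, stochastic games, approachability, excludability, recurrence

## Abstract

A user of a shared Markovian system wants his time-average performance vector to converge to a given set, almost surely and uniformly over the behavior of the other users. For finite irreducible models, Shimkin and Shwartz proved a sufficient condition in terms of stationary strategies, a stationary test for convex sets, and the alternative that every convex set is approachable or excludable. We determine how far irreducibility can be weakened. For each of the three statements, with sets of stationary payoffs replaced by their closed convex hulls, we characterize the finite transition structures and initial states for which it holds with every payoff function. The first two statements hold under one combinatorial condition and the third under another, and neither condition implies the other. Whenever a condition fails, we construct a counterexample with scalar payoffs in $\{-1,0,1\}$ and an interval as target. Deciding either condition is coNP-complete.

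## 1. Introduction

Suppose that a user shares a computer system with others and judges its service by several long-run averages. The acceptable combinations form a set $Q$. He would like to know whether he can hold his performance near $Q$ whatever the others do and, if he cannot, whether they can keep him away from it. Some events in such a system cannot be undone: a component is lost, or a user is moved permanently to another machine. Which irreversible events can the theory of guaranteed performance tolerate?

That theory begins with Blackwell [BL4], who introduced approachability and excludability for repeated games with vector payoffs. Shimkin and Shwartz [SS13] extended it to irreducible stochastic games. They proved in particular that:

- a separation condition on the user's stationary strategies is sufficient for approachability;
- a closed convex set is approachable exactly when the user can answer every stationary strategy of the opponent with a payoff in the set;
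- a closed convex set that is not approachable is excludable by a stationary strategy.

They observed that one state which recurs under all strategies is enough, and they left open the case of models without such recurrence.

Later work gives weaker sufficient hypotheses and particular counterexamples. Mannor and Shimkin [MS10] treat games in which one of the players can force a return to a fixed state. Milman [MI11] dispenses with a recurrent state by studying approachability from all initial states at once. Kalathil, Borkar and Jain [KB9] treat unichain Stackelberg games. On the negative side, Flesch, Laraki and Perchet [FL7], following a remark of Sorin, exhibit convex sets in Big Match games that are neither approachable nor excludable; they work mainly with expected payoffs. For scalar games, Akian, Gaubert and Hochart [AG1, AG2] characterize the structures whose value is independent of the initial state for all payoffs, and we borrow their notion of a dominion. We know of no earlier condition that is necessary and sufficient for any of the three statements above.

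The purpose of this paper is to give such conditions. They involve only the pattern of possible transitions. The main new ingredient is the notion of a *settled* dominion: a set of states to which the user can confine the play, and in which the opponent cannot hold him in a class where he must keep declining an exit.

Section 2 describes the model and the two conditions. Section 3 states the results and gives examples. Section 4 collects the tools, and Section 5 contains the general counterexample and the proofs. Section 6 lists what is not covered.

## 2. The Model

A *transition structure* consists of:

(i) a finite state space $S$ and an initial state $z\in S$;

(ii) finite action sets $I$ and $J$ for two players, P1 and P2;

(iii) transition probabilities $p(s'\mid s,i,j)$.

A game is obtained by adding a payoff function $A:S\times I\times J\to\mathbb R^m$. Put $c=\max|A(s,i,j)|$, with the Euclidean norm. At stage $t=0,1,\dots$ the players observe $s_t$ and simultaneously choose $i_t$ and $j_t$, which are then announced. The average payoff is
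$$\bar\alpha_t=\frac1t\sum_{k=0}^{t-1}A(s_k,i_k,j_k).$$
Behavior strategies of P1 and P2 are denoted by $\sigma$ and $\gamma$, and stationary ones by $f$ and $g$. We write $p(s'\mid s,i,g)$ and $A(s,i,g)$ for the averages over $j$ with weights $g(s)$. No recurrence is assumed.

**Dominions.** For $W\subset S$ let
$$I_W(s)=\{i\in I:\ p(W\mid s,i,j)=1\text{ for all }j\in J\}.$$
The set $W$ is a *1-dominion* if $I_W(s)\ne\varnothing$ for all $s\in W$. Thus P1 can keep the play in $W$. A *2-dominion* is defined in the same way for P2. The empty set is allowed. A union of dominions of one player is again a dominion of that player.

**Exits and traps.** Let $W$ be a 1-dominion. A state $s\in W$ is an *exit* of $W$ if $I_W(s)\neq I$. For stationary $g$, let $G(W,g)$ be the directed graph on $W$ with an arc $s\to s'$ whenever $p(s'\mid s,i,g)>0$ for some $i\in I_W(s)$. A set is *closed* in this graph if no arc leaves it. A minimal nonempty closed set is a *trap* of $(W,g)$. Every nonempty closed set contains a trap, and within a trap every state leads to every other.

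The 1-dominion $W$ is *settled* if, for every stationary $g$, no trap of $(W,g)$ contains an exit of $W$. For example, $S$ is settled, since it has no exits.

**Forcing and avoiding.** For play starting at $z$, a set $X\subset S$ is:

- *forcible* if P2 has a strategy under which $X$ is visited with probability 1 against every $\sigma$;
- *almost forcible* if, for each $\varepsilon>0$, he has a strategy under which this probability is at least $1-\varepsilon$ against every $\sigma$;
- *avoidable* if some settled 1-dominion contains $z$ and is disjoint from $X$.

The two conditions that will replace irreducibility (Assumption A of [SS13]) are the following.

**Condition B.** The union of all 2-dominions that are not almost forcible is avoidable.

**Condition C.** Every 2-dominion is forcible or avoidable.

## 3. Approachability: Definitions and Main Results

We use the definitions of [SS13]. Target sets are nonempty and closed.

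**Definition.** A strategy $\sigma$ *approaches* $Q\subset\mathbb R^m$ from $s$ if for every $\varepsilon>0$ there is a $t_0$ such that
$$P^s_{\sigma,\gamma}\Big\{\sup_{t\ge t_0}d(\bar\alpha_t,Q)>\varepsilon\Big\}<\varepsilon\qquad\text{for all }\gamma. \tag{3.1}$$
The definition for P2 is symmetric. The set $Q$ is *approachable* if P1 can approach it from $z$. It is *excludable* if, for some $\delta>0$, P2 can approach $\{\alpha:d(\alpha,Q)\ge\delta\}$ from $z$. □

For stationary strategies let $R(f,g)=\lim_t E^z_{f,g}\bar\alpha_t$. Let $R(f,*)$ be the closed convex hull of these vectors as $g$ varies, and $R(*,g)$ their closed convex hull as $f$ varies. In irreducible games taking the hull changes nothing, so the notation agrees with [SS13].

We consider three properties of a transition structure. Each is required to hold for every $m$ and every payoff function $A$.

**(S) Separation.** A closed set $Q$ is approachable whenever the following holds: for every $\alpha\notin Q$ there are a point $y\in Q$ closest to $\alpha$ and a stationary $f$ such that
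$$\langle\alpha-y,\ r-y\rangle\le0\qquad\text{for all }r\in R(f,*). \tag{3.2}$$

**(R) Response.** A closed convex set $Q$ is approachable if and only if
$$Q\cap R(*,g)\ne\varnothing\qquad\text{for every stationary }g. \tag{3.3}$$

**(D) Dichotomy.** Every closed convex set is approachable or excludable.

These are the approachability assertion of Theorem 1 of [SS13], Theorem 2(a) of that paper, and the alternative given by its Theorem 2(c).

**Theorem 1.** *For a finite transition structure, (S), (R) and Condition B are equivalent. If Condition B fails, there are a payoff function with values in $\{-1,0,1\}$ and a compact interval that satisfies both (3.2) and (3.3) but is not approachable.*

**Theorem 2.** *For a finite transition structure, (D) is equivalent to Condition C. More precisely:*

*(a) If Condition C holds then, for every payoff function, every closed convex set is approachable or is excludable by a stationary strategy.*

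*(b) If Condition C fails, there are a payoff function with values in $\{-1,0,1\}$ and a compact interval that is neither approachable nor excludable.*

Thus each property holds in all dimensions as soon as it holds for intervals on the line. Property (S), which concerns arbitrary closed sets, is equivalent to a statement about convex sets. On structures satisfying (D), P2 never needs memory to exclude a convex set. Finally, by Proposition 4.1(c) below, all three properties depend only on which transition probabilities are positive.

The familiar recurrence hypotheses fit in as follows.

**Proposition 3.1.** *Conditions B and C both hold if every nonempty 2-dominion is forcible. This is the case if every nonempty 1-dominion meets every nonempty 2-dominion.*

*Proof.* The first claim holds because $\varnothing$ is avoidable. For the second, let $X$ be a nonempty 2-dominion. Starting from $W=S\setminus X$, repeatedly delete a state with $I_W(s)=\varnothing$. By hypothesis all states are eventually deleted. At a deleted state, each action of P1 can lead, for some $j$, to $X$ or to a state deleted earlier. So if P2 randomizes uniformly, the probability of visiting $X$ within $|S|$ stages is bounded away from zero, from every state and against every $\sigma$. □

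A state that is reached from everywhere with positive probability under all strategies belongs to every nonempty dominion. This covers irreducible games and the extension noted in [SS13]. Likewise, if P1 can force a return to $z$ from every state, then every nonempty 2-dominion contains $z$ and is forcible. Approachability from all initial states is covered by adding a first stage at which P2 chooses the state.

In the following examples $a$ and $b$ are absorbing states.

**Example 1 (C without B).** At $z$, P1 chooses between $a$ and $b$. The nonempty 2-dominions that are not forcible are $\{a\}$ and $\{b\}$, and neither is almost forcible. Each is avoidable, but their union is not.

**Example 2 (B without C).** At $z$, P1 chooses a row and P2 a column, and the next state is given by
$$\begin{pmatrix} z&a&b\\ a&b&b\end{pmatrix}.$$
P2 forces $b$ with the third column. By playing the first two columns with probabilities $1-\varepsilon$ and $\varepsilon$, he reaches $a$ with probability at least $1-\varepsilon$. So every nonempty set is almost forcible, and B holds.

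The set $\{a\}$ is not forcible: P1 plays the top row until the first stage at which P2 leaves the first column with positive probability, and at that stage he plays the bottom row. Nor is it avoidable, since both rows can lead to $a$. So C fails.

**Example 3 (the role of settledness).** At $z$, P1 may stay or move to $s$. At $s$, P2 may stay or move to $z$. P1 can keep out of the 2-dominion $\{s\}$, but only by using $\{z\}$, which is not settled. Both conditions fail.

To see the failure of (D) directly, pay $-1$ for staying at $z$, $0$ for leaving it, and $1$ at $s$. The set $\{0\}$ is not approachable, since P2 can remain at $s$ forever. It is not excludable, since P1 can wait at $z$ for as long as he likes and then drive the average across $0$.

Unless P = NP, neither condition can be replaced by an equivalent one that is testable in polynomial time.

**Theorem 3.** *Given the set of possible transitions of a structure, deciding Condition B is coNP-complete, and so is deciding Condition C. Both remain hard when at most one player influences the transition at each state and only the first transition is random.*

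## 4. Preparatory Results

We begin with known facts about reachability.

**Proposition 4.1.** *Let $X\subset S$.*

*(a)* [EV6] *The game in which P2 maximizes, and P1 minimizes, the probability of visiting $X$ has a value. Both players have stationary $\varepsilon$-optimal strategies for every $\varepsilon>0$.*

*(b)* [AH3] *If $X$ is forcible, it is forced by a stationary strategy under which the expected time to reach $X$ is bounded uniformly in $\sigma$.*

*(c)* [AH3] *Whether $X$ is forcible, and whether it is almost forcible, depend only on the possible transitions and can be decided in polynomial time.* □

A *class* is a pair $(C,g)$, with $C\subset S$ nonempty and $g$ stationary, such that $p(C\mid s,i,g)=1$ for all $s\in C$ and all $i\in I$. The set $C$ is then a 2-dominion. If $W$ is settled, every trap of $(W,g)$ forms a class with $g$.

A probability measure $\mu$ on $C\times I$ is *invariant* if
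$$\sum_i\mu(s',i)=\sum_{s,i}\mu(s,i)\,p(s'\mid s,i,g),\qquad s'\in C. \tag{4.1}$$
Let $\Pi(C,g)$ be the set of vectors $\sum\mu(s,i)A(s,i,g)$ with $\mu$ invariant. It is nonempty, compact and convex. The next fact is standard.

**Proposition 4.2.** *If $(C,g)$ is a class, then $g$ approaches $\Pi(C,g)$ from every state of $C$. The same holds with the roles of the players exchanged.*

*Proof.* Let $\mu_t$ be the empirical distribution of $(s_k,i_k)$, $k<t$. The difference $\bar\alpha_t-\sum\mu_t(s,i)A(s,i,g)$ is an average of bounded martingale differences. So is the difference between the two sides of (4.1) for $\mu_t$, up to an error of at most $1/t$. By Azuma's inequality these differences tend to zero almost surely, uniformly in $\sigma$. By compactness, a measure that nearly satisfies (4.1) is close to an invariant one. □

For a nonempty settled $W$ and a unit vector $\lambda$, define
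$$w(\lambda)=\sup\Big\{\min_{r\in\Pi(C,g)}\langle\lambda,r\rangle:\ (C,g)\text{ a class},\ C\subset W\Big\}. \tag{4.2}$$
The proof of the next proposition adapts the vanishing-discount argument for easy initial states [TV14, TV15].

**Proposition 4.3.** *There are numbers $\eta_n\ge0$, tending to zero, with the following property. For every $n\ge1$ and every unit vector $\lambda$, P1 has a stationary strategy $f$ that uses only actions in $I_W(s)$ at each $s\in W$ and satisfies*
$$E^s_{f,\gamma}\langle\lambda,\bar\alpha_n\rangle\le w(\lambda)+\eta_n\qquad\text{for all }s\in W\text{ and all }\gamma .$$

*Proof.* Consider the game on $W$ in which P1 is restricted to $I_W(s)$ and minimizes the payoff $a=\langle\lambda,A\rangle$. Let $v_\beta$ be its normalized $\beta$-discounted value. By Shapley's theorem [SH12] there are stationary $f_\beta,g_\beta$ such that, for $s\in W$, $i\in I_W(s)$ and $j\in J$,
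$$v_\beta(s)\le(1-\beta)a(s,i,g_\beta)+\beta\sum_{s'}p(s'\mid s,i,g_\beta)v_\beta(s'), \tag{4.3}$$
$$v_\beta(s)\ge(1-\beta)a(s,f_\beta,j)+\beta\sum_{s'}p(s'\mid s,f_\beta,j)v_\beta(s'). \tag{4.4}$$
Put $M_\beta=\max_s v_\beta(s)$ and $u_\beta=(M_\beta-v_\beta)/(1-\beta)\ge0$. Then (4.3) becomes
$$M_\beta+\beta\sum_{s'}p(s'\mid s,i,g_\beta)u_\beta(s')\le a(s,i,g_\beta)+u_\beta(s). \tag{4.5}$$

Let $\beta\to1$ along a sequence for which $M_\beta\to M:=\limsup_{\beta\to1}M_\beta$, $g_\beta\to g$, and $u_\beta\to u\in[0,\infty]^W$. The set $D=\{u<\infty\}$ is nonempty, because $\min u_\beta=0$. It is closed in $G(W,g)$, because the right side of (4.5) stays bounded for $s\in D$. Hence $D$ contains a trap $C$ of $(W,g)$.

Since $W$ is settled, $(C,g)$ is a class. Passing to the limit in (4.5), after dropping the nonnegative terms with $s'\notin C$, gives
$$M+\sum_{s'\in C}p(s'\mid s,i,g)u(s')\le a(s,i,g)+u(s),\qquad s\in C,\ i\in I.$$
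Integration against an invariant measure cancels the terms in $u$. Therefore $M\le w(\lambda)$.

Both $M_\beta$ and $w$ are $c$-Lipschitz functions of $\lambda$. By compactness of the unit sphere, $\sup_\lambda(M_\beta-w)^+\to0$ as $\beta\to1$.

Finally, under $f_\beta$ inequality (4.4) gives
$$E\,a(s_t,i_t,j_t)\le M_\beta+\frac{E\,v_\beta(s_t)-E\,v_\beta(s_{t+1})}{1-\beta}.$$
Summing over $t<n$ yields $E\langle\lambda,\bar\alpha_n\rangle\le M_\beta+2c/(n(1-\beta))$. Take $\beta=1-n^{-1/2}$. □

The next step is Blackwell's strategy, played in blocks of growing length as in [MI11].

**Proposition 4.4.** *Let $W$ be a settled 1-dominion containing $z$, and let $Q$ be closed. Suppose that every $\alpha\notin Q$ has a closest point $y\in Q$ such that*
$$w(\lambda)\le\langle\lambda,y\rangle,\qquad\text{where }\lambda=\frac{\alpha-y}{|\alpha-y|}. \tag{4.6}$$
*Then $Q$ is approachable. In particular, a closed convex $Q$ is approachable if it meets $\Pi(C,g)$ for every class with $C\subset W$.*

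*Proof.* Let block $n$ have length $n$, so that it ends at time $T_n=n(n+1)/2$. Let $b_n$ be the average payoff within that block. Put $x_n=\bar\alpha_{T_n}$ and $d_n=d(x_n,Q)$.

P1 always uses actions in $I_W(s)$. If $x_{n-1}\notin Q$, he chooses $y_{n-1}$ and $\lambda$ by (4.6) and plays the strategy of Proposition 4.3 during block $n$. If $x_{n-1}\in Q$, set $y_{n-1}=x_{n-1}$; in that case, and in block 1, any actions in $I_W(s)$ will do.

There is a constant $K>0$, depending only on $A$ and $Q$, that bounds all the distances $|x_n-y_n|$ and $|b_n-y_{n-1}|$. For $n\ge2$ let
$$\xi_n=\langle x_{n-1}-y_{n-1},\ b_n-y_{n-1}\rangle.$$
Then $|\xi_n|\le K^2$, and the conditional mean of $\xi_n$ given the play before block $n$ is at most $K\eta_n$. From $d_n\le|x_n-y_{n-1}|$ we get
$$T_n^2d_n^2\le T_{n-1}^2d_{n-1}^2+2nT_{n-1}\xi_n+n^2K^2 .$$
Summing,
$$d_n^2\le\sum_{k=2}^n\theta_{k,n}\,\xi_k+\frac{2K^2}{n},\qquad \theta_{k,n}=\frac{2kT_{k-1}}{T_n^2}. \tag{4.7}$$

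The weights $\theta_{k,n}$ are at most $4/n$ and sum to at most 1. Hence $K\sum_k\theta_{k,n}\eta_k\to0$. By Azuma's inequality, the sum in (4.7) exceeds this quantity by more than $\varepsilon$ with probability at most $\exp(-n\varepsilon^2/(32K^4))$. These bounds are summable and do not depend on $\gamma$. Between $T_n$ and $T_{n+1}$ the average moves by at most $4c/n$, and (3.1) follows.

For the last claim, convexity gives $\langle\lambda,q\rangle\le\langle\lambda,y\rangle$ for all $q\in Q$. So (4.6) follows from (4.2). □

The remaining two propositions serve the negative results.

**Proposition 4.5.** *Let $V$ be the set of states from which P1 can approach $Q$. Then $V$ is a 1-dominion. A strategy that approaches $Q$ from a state of $V$ almost surely uses only actions in $I_V(s_t)$, against every $\gamma$.*

*Proof.* Let $\sigma$ approach $Q$ from $s$. Let $h$ be a history of length $n$, ending at $s'$, that has probability $\pi>0$ under $\sigma$ and some $\gamma$. P2 may follow $\gamma$ until stage $n$ and then use any strategy. Conditioning on $h$ multiplies the probability in (3.1) by at most $1/\pi$. Omitting the first $n$ payoffs changes the average at time $t>n$ by at most $2cn/t$. So the continuation of $\sigma$ after $h$ approaches $Q$ from $s'$, and $s'\in V$.

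If $\sigma$ gives positive probability to $i$ after $h$, the same argument applies to every extension of $h$ by $i$, an arbitrary $j$, and a possible next state. Hence $i\in I_V(s')$. □

The following procedure is modeled on the attractor decompositions used for games on graphs. A *peeling* for $X\subset S$ is a sequence $W_0\supset\dots\supset W_n$, $n\ge0$, together with sets $C_k$ and pure stationary strategies $g_k$ for $k<n$, such that:

- $W_0$ is the largest 1-dominion disjoint from $X$;
- $C_k$ is a trap of $(W_k,g_k)$ that contains an exit of $W_k$;
- $W_{k+1}$ is the largest 1-dominion contained in $W_k\setminus C_k$.

The sets $X,C_0,\dots,C_{n-1}$ are pairwise disjoint.

**Proposition 4.6.**

*(a) Fix a peeling, an index $k<n$, and a settled $W$. Suppose that $D\subset W\cap C_k$ is closed in $G(W,g_k)$ and that $I_W(s)\subset I_{W_k}(s)$ for all $s\in D$. Then $D=\varnothing$.*

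*(b) A set $X$ fails to be avoidable if and only if some peeling for $X$ has $z\notin W_n$.*

*Proof.* (a) Otherwise $D$ contains a trap $C$ of $(W,g_k)$. Since $W$ is settled, $I_W(s)=I$ on $C$, and so $I_{W_k}(s)=I$ on $C$. Thus $C$ is also closed in $G(W_k,g_k)$, and minimality gives $C=C_k$. But $C_k$ contains an exit of $W_k$, a contradiction.

(b) Let $W$ be settled, with $z\in W$ and $W\cap X=\varnothing$, and take any peeling for $X$. Clearly $W\subset W_0$. If $W\subset W_k$, then $D=W\cap C_k$ satisfies the hypotheses of (a). So it is empty, and $W\subset W_{k+1}$. Hence $z\in W_n$.

For the converse, we show that a peeling can be prolonged whenever its last set $W_n$ is not settled. In that case some trap $C$ of $(W_n,g)$ contains an exit $e$, where $g$ may be randomized. At each $s\in C\setminus\{e\}$, choose an action in the support of $g(s)$ that produces the first arc of a shortest path from $s$ to $e$ in $G(W_n,g)$. At all other states, choose any action in the support. Under the resulting pure strategy $g_n$, the set $C$ is still closed and all its states lead to $e$. The states reachable from $e$ therefore form a trap $C_n$ containing $e$.

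The sets $W_k$ strictly decrease, so some peeling ends with a settled, possibly empty, $W_n$. If $X$ is not avoidable, this set does not contain $z$. □

## 5. Proofs of the Main Results

Both counterexamples come from one construction.

**Lemma 5.1.** *Let $X_-$ and $X_+$ be 2-dominions whose union is not avoidable. Let $W$ be a settled 1-dominion that contains $z$ and is disjoint from $X_-$. Then there are a payoff function $A$ with values in $\{-1,0,1\}$, a stationary strategy $f_-$, and $\varepsilon_0>0$ such that:*

*(i) $A\le0$ at all states outside $X_+$;*

*(ii) $f_-$ approaches $[-1+\varepsilon_0,\,1]$ from every state of $W$;*

*(iii) no compact interval $Q\subset(-1,1)$ is approachable.*

*Proof.* By Proposition 4.6(b), there is a peeling for $X_-\cup X_+$ with $z\notin W_n$. Define
$$A(s,i,j)=\begin{cases}
-1&\text{if }s\in X_-,\\
+1&\text{if }s\in X_+\setminus X_-,\\
-1&\text{if }s\in C_k,\ i\in I_{W_k}(s)\text{ and }j=g_k(s)\text{ for some }k<n,\\
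0&\text{otherwise.}
\end{cases} \tag{5.1}$$
Claim (i) is immediate.

(ii) For $s\in W$ let $f_-(s)$ be uniform on $I_W(s)$. Then $(W,f_-)$ is a class with the roles of the players exchanged. By Proposition 4.2 and compactness, it suffices to show that no invariant measure $\nu$ on $W\times J$ has mean payoff $-1$.

Suppose that $\nu$ does. Then $A(s,i,j)=-1$ whenever $\nu(s,j)>0$ and $i\in I_W(s)$. Since $W$ misses $X_-$, each pair $(s,j)$ with $\nu(s,j)>0$ satisfies, for some $k$,
$$s\in C_k,\qquad j=g_k(s),\qquad I_W(s)\subset I_{W_k}(s). \tag{5.2}$$
Fix an index $k$ that occurs, and let $D\neq\varnothing$ be the set of states of $C_k$ that have positive mass. Consider an arc of $G(W,g_k)$ starting in $D$. Its endpoint has positive mass by invariance, and it lies in $C_k$ by (5.2). So $D$ is closed in $G(W,g_k)$, contrary to Proposition 4.6(a).

(iii) Let $V$ be the 1-dominion of Proposition 4.5. From $X_-$, P2 can keep the payoff at $-1$ forever, so $V\cap X_-=\varnothing$. From a state of $V\cap X_+$, an approaching strategy keeps the play in $V$, while P2 can keep it in $X_+$. Every payoff would then be $1$. So $V\cap X_+=\varnothing$ as well, and $V\subset W_0$.

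Suppose that $V\subset W_k$ with $k<n$. An approaching strategy uses only actions in $I_V(s)\subset I_{W_k}(s)$. From a state of $V\cap C_k$, the strategy $g_k$ would therefore keep the play in $C_k$ with every payoff equal to $-1$. Hence $V\cap C_k=\varnothing$ and $V\subset W_{k+1}$. By induction $V\subset W_n$, so $z\notin V$. □

**Proof of Theorem 1.**

(i) *Condition B implies (S) and (R).* Let $W$ be a settled 1-dominion that contains $z$ and misses every 2-dominion that is not almost forcible. Let $(C,g)$ be a class with $C\subset W$. Then $C$ is a 2-dominion that meets $W$, so it is almost forcible.

By Proposition 4.1(a), some stationary $g_\varepsilon$ reaches $C$ with probability at least $1-\varepsilon$ against every $\sigma$. We may take $g_\varepsilon=g$ on $C$, since this does not affect the probability of reaching $C$. Proposition 4.2 and the convexity of $\Pi(C,g)$ give
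$$d\big(r,\Pi(C,g)\big)\le2c\varepsilon\qquad\text{for all }r\in R(*,g_\varepsilon). \tag{5.3}$$

Suppose that $\alpha,y,f$ satisfy (3.2), and put $\lambda=(\alpha-y)/|\alpha-y|$. Apply (5.3) to $r=R(f,g_\varepsilon)$ and let $\varepsilon\to0$. This gives
$$\min_{r\in\Pi(C,g)}\langle\lambda,r\rangle\le\langle\lambda,y\rangle .$$
The class was arbitrary, so (4.6) holds. Proposition 4.4 now gives (S).

Next let $Q$ be closed and convex and satisfy (3.3). By (5.3), $Q$ comes within $2c\varepsilon$ of the compact set $\Pi(C,g)$ for every $\varepsilon$, so it meets that set. By Proposition 4.4, $Q$ is approachable.

The other half of (R) holds on every structure. Against a stationary $g$, P1 faces a finite Markov decision process. In such a process, every limit point of the expected state-action frequencies of any policy is a convex combination of the limiting frequencies of pure stationary policies [DE5, Chapter 7]. So every limit point of $E^z_{\sigma,g}\bar\alpha_t$ lies in $R(*,g)$. If $\sigma$ approaches the closed convex set $Q$, these limit points also lie in $Q$.

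(ii) *The counterexample.* Suppose that Condition B fails. Let $D_1,\dots,D_r$ be the 2-dominions that are not almost forcible. Let $k$ be the least index for which $D_1\cup\dots\cup D_k$ is not avoidable, and put
$$X_-=D_1\cup\dots\cup D_{k-1},\qquad X_+=D_k.$$
The set $X_-$ is avoidable (for $k=1$ it is empty), so Lemma 5.1 applies.

Since $X_+$ is not almost forcible, Proposition 4.1(a) gives a stationary $f_+$ and $\varepsilon_1>0$ such that $X_+$ is visited with probability at most $1-\varepsilon_1$ against every $\gamma$. Choose $0<\varepsilon<\min\{\varepsilon_0,\varepsilon_1,1\}$. By parts (i) and (ii) of the lemma,
$$R(f_+,g)<1-\varepsilon\quad\text{and}\quad R(f_-,g)>-1+\varepsilon\qquad\text{for every stationary }g. \tag{5.4}$$

Let $Q=[-1+\varepsilon,\,1-\varepsilon]$. Condition (3.2) holds with $f_+$ for points above $Q$ and with $f_-$ for points below it. Each $R(*,g)$ is an interval containing both numbers in (5.4), so it meets $Q$, and (3.3) holds. By part (iii) of the lemma, $Q$ is not approachable. Thus (S) and (R) both fail. □

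**Proof of Theorem 2.**

(a) Fix $A$ and a closed convex $Q$. Call a class *hostile* if $\Pi(C,g)\cap Q=\varnothing$. Choose a maximal family of hostile classes $(C^1,g^1),\dots,(C^r,g^r)$ with pairwise disjoint state sets, and let $X$ be the union of these sets. Then $X$ is a 2-dominion, possibly empty. By Condition C it is avoidable or forcible.

Suppose that $X$ is avoidable, and let $W$ be a settled 1-dominion that contains $z$ and misses $X$. By maximality of the family, no class with $C\subset W$ is hostile. So $Q$ is approachable by Proposition 4.4.

Suppose that $X$ is forcible. Let $g^*$ equal $g^l$ on $C^l$ for each $l$, and let it equal the strategy of Proposition 4.1(b) outside $X$. Under $g^*$, the probability that $X$ has not been reached by stage $N$ tends to zero uniformly in $\sigma$. Once the play enters some $C^l$ it stays there, and Proposition 4.2 applies. An initial segment of at most $N$ stages changes $\bar\alpha_t$ by at most $2cN/t$. Therefore $g^*$ approaches $\bigcup_l\Pi(C^l,g^l)$. This compact set is disjoint from $Q$, so $g^*$ excludes $Q$.

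(b) Let $X$ be a 2-dominion that is neither forcible nor avoidable. Apply Lemma 5.1 with $X_-=\varnothing$, $X_+=X$ and $W=S$. Choose $0<\varepsilon<\min\{\varepsilon_0,1/2\}$ and let $Q=[-1+\varepsilon,\,1-\varepsilon]$. By the lemma, $Q$ is not approachable.

Suppose that $\gamma$ excludes $Q$, and let $\eta>0$. There is a $t_0\ge2$ such that, against every strategy of P1,
$$P\{\bar\alpha_t\notin Q\text{ for all }t\ge t_0\}\ge1-\eta. \tag{5.5}$$
From $t_0$ on, consecutive averages differ by less than the length of $Q$. On the event in (5.5), the averages therefore remain above $Q$ forever or remain below it forever.

Given any $\sigma$, let $\sigma'$ follow $\sigma$ before stage $t_0$ and $f_-$ from then on. Part (ii) of the lemma holds from every state, because $W=S$. So under $\sigma'$ we have $\liminf_t\bar\alpha_t\ge-1+\varepsilon_0$ almost surely, and remaining below $Q$ has probability zero. It follows that
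$$P^z_{\sigma,\gamma}\{\bar\alpha_{t_0}>1-\varepsilon\}=P^z_{\sigma',\gamma}\{\bar\alpha_{t_0}>1-\varepsilon\}\ge1-\eta .$$
By part (i) of the lemma, a positive average requires a visit to $X$. Since $\sigma$ and $\eta$ were arbitrary, $\gamma$ forces $X$, a contradiction. □

**Proof of Theorem 3.**

(i) *Membership in coNP.* By Proposition 4.6(b), a failure of Condition C is certified by a 2-dominion that is not forcible, together with a peeling for it in which $z\notin W_n$. A failure of Condition B is certified by at most $|S|$ 2-dominions that are not almost forcible, together with such a peeling for their union.

A peeling has at most $|S|$ steps. Traps are checked by graph search, and the largest 1-dominion in a set is found by the deletion procedure in the proof of Proposition 3.1. With Proposition 4.1(c), the certificates can be verified in polynomial time.

(ii) *Hardness.* The reduction is in the spirit of the hardness results for ergodicity and for the unichain condition; see [AG1, TS16]. An instance of Set Splitting is a finite set $U$ with a nonempty family $\mathcal E$ of nonempty subsets. It asks whether $U$ has a partition $U_1,U_2$ such that every $E\in\mathcal E$ meets both parts. This problem is NP-complete [GJ8].

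Take a state $z$, states $u$ and $u'$ for each $u\in U$, and states $a_E$ and $b_E$ for each $E\in\mathcal E$. The moves are as follows, with actions duplicated where necessary to obtain common action sets.

- From $z$ the play moves to a uniformly chosen $u\in U$.
- At $u$, P2 moves to $u'$ or to any $a_E$.
- At $u'$, P1 moves to $u$ or to any $b_E$.
- At $a_E$, P1 moves to an element of $E$.
- At $b_E$, P2 moves to an element of $E$.

Suppose that a splitting $U_1,U_2$ exists. Put
$$W=\{u,u':u\in U_1\}\cup\{a_E:E\in\mathcal E\},\qquad X=\{u,u':u\in U_2\}\cup\{b_E:E\in\mathcal E\}.$$
Then $W$ is a 1-dominion, $X$ is a 2-dominion, and they are disjoint. The first move enters $W$ with positive probability, so $X$ is not almost forcible. It also enters $X$ with positive probability, so $X$ is not avoidable. Both conditions fail.

Conversely, suppose that either condition fails. By Proposition 3.1 there are a nonempty 1-dominion $W$ and a nonempty 2-dominion $X$ that are disjoint. Each contains an element of $U$, since from any state every play reaches $U$.

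From an element of $W\cap U$, P2 can move to any $a_E$. So every $a_E$ lies in $W$, and every $E$ meets $W$. At an element $u\in X\cap U$, the move that keeps the play in $X$ must then be the move to $u'$. So every $b_E$ lies in $X$, and every $E$ meets $X$. Thus $U\cap W$ and $U\setminus W$ form a splitting. □

## 6. Concluding Remarks

Conditions B and C give the exact range of the three statements among finite models with observed states and actions. They concern all payoff functions on a given structure. On a structure that violates them, particular payoffs and targets may still behave as in the irreducible case.

Some further assertions of [SS13] have not been characterized here. These are the success of the particular strategy that switches at returns to $z$, the equivalence of (3.2) and (3.3) for convex sets, and exclusion by *every* stationary $g$ that violates (3.3). We have also made no claim about the best rate of convergence.

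The negative results use two features of definition (3.1). Proposition 4.5 uses the requirement that one strategy serve for all $\varepsilon$, and the proof of Theorem 2(b) uses uniformity over the opponent's strategies. Finding the exact conditions when either requirement is dropped remains open.

## References

[AG1] Akian, M., S. Gaubert and A. Hochart, Ergodicity conditions for zero-sum games. Discrete Contin. Dyn. Syst. 35, 2015, 3901–3931.

[AG2] Akian, M., S. Gaubert and A. Hochart, A game theory approach to the existence and uniqueness of nonlinear Perron–Frobenius eigenvectors. Discrete Contin. Dyn. Syst. 40, 2020, 207–231.

[AH3] de Alfaro, L., T.A. Henzinger and O. Kupferman, Concurrent reachability games. Theoret. Comput. Sci. 386, 2007, 188–217.

[BL4] Blackwell, D., An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1956, 1–8.

[DE5] Derman, C., Finite State Markovian Decision Processes. Academic Press, New York, 1970.

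[EV6] Everett, H., Recursive games. In: Contributions to the Theory of Games III, Ann. Math. Studies 39, Princeton, 1957, 47–78.

[FL7] Flesch, J., R. Laraki and V. Perchet, Approachability of convex sets in generalized quitting games. Games Econom. Behav. 108, 2018, 411–431; arXiv:1609.08870.

[GJ8] Garey, M.R. and D.S. Johnson, Computers and Intractability. Freeman, San Francisco, 1979.

[KB9] Kalathil, D., V.S. Borkar and R. Jain, Approachability in Stackelberg stochastic games with vector costs. arXiv:1411.0728.

[MS10] Mannor, S. and N. Shimkin, Generalized approachability results for stochastic games with a single reachable state. CCIT Report 329, Technion.

[MI11] Milman, E., Approachable sets of vector payoffs in stochastic games. Games Econom. Behav. 56, 2006, 135–147.

[SH12] Shapley, L.S., Stochastic games. Proc. Nat. Acad. Sci. USA 39, 1953, 1095–1100.

[SS13] Shimkin, N. and A. Shwartz, Guaranteed performance regions for Markov models. Technical Report TR 91-8, Systems Research Center, University of Maryland. See also: Guaranteed performance regions in Markovian systems with competing decision makers, IEEE Trans. Automat. Control 38, 1993, 84–95.

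[TV14] Tijs, S.H. and O.J. Vrieze, On the existence of easy initial states for undiscounted stochastic games. Math. Oper. Res. 11, 1986, 506–513.

[TV15] Thuijsman, F. and O.J. Vrieze, Easy initial states in stochastic games. In: Stochastic Games and Related Topics, Kluwer, 1991, 85–100.

[TS16] Tsitsiklis, J.N., NP-hardness of checking the unichain condition in average cost MDPs. Oper. Res. Lett. 35, 2007, 319–323.
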